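\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{\bf A Short Error Analysis of Regularized Inversion with Randomized Singular Value Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this note, we give a short proof of the error estimate of Ito and Jin for truncated randomized singular value decomposition (RSVD) under the canonical source condition. The low-rank approximation is orthogonal to its residual, and this yields an exact two-term formula for the error. No perturbation theory for pseudoinverses is needed, the constants improve, and the condition number disappears. The same argument treats standard and general Tikhonov regularization. There the printed estimates omit a necessary noise term, and we prove them with that term restored.
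\end{abstract}

\section{Introduction}

We consider the recovery of $x^\dag\in\mathbb{R}^m$ from the data
\begin{equation*}
  b=Ax^\dag+e,\qquad A\in\mathbb{R}^{n\times m},\qquad \delta=\|e\|,
\end{equation*}
under the source condition
\begin{equation}\label{eqn:source}
  x^\dag=A^*w\quad\text{for some } w\in\mathbb{R}^n.
\end{equation}
Let $\sigma_1\geq\sigma_2\geq\cdots$ be the singular values of $A$, and fix $1\leq k\leq\operatorname{rank}(A)$. Let $A_k$ and $\tilde A_k$ be the rank-$k$ approximations given by the SVD and by RSVD, and put $\varepsilon=\|A-\tilde A_k\|$.

Ito and Jin \cite{IJ} built three regularization schemes on $\tilde A_k$ and bounded their distance to $x^\dag$. For the truncated RSVD solution $\tilde x_k=A^*(\tilde A_k\tilde A_k^*)^\dag b$, their main estimate \cite[Theorem 4.1]{IJ} states that \eqref{eqn:source} and $\varepsilon\leq\sigma_k/2$ imply
\begin{equation}\label{eqn:IJ}
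  \|\tilde x_k-x^\dag\|\leq \frac{4\delta}{\sigma_k}+8\frac{\sigma_1}{\sigma_k}\|A_k-\tilde A_k\|\|w\|+\sigma_{k+1}\|w\|.
\end{equation}
We prove \eqref{eqn:IJ} in a few lines, with $2$ in place of $4$ and $1$ in place of $8\sigma_1/\sigma_k$. The only earlier argument we know is that of \cite{IJ}. It compares $(\tilde A_k\tilde A_k^*)^\dag$ with $(A_kA_k^*)^\dag$, splits the error into three parts, and bounds them through auxiliary lemmas on pseudoinverses. Here that comparison is never made, and $A_k$ enters only through a final triangle inequality. The same computation handles the Tikhonov estimates \cite[Theorems 4.3 and 4.4]{IJ}. These are false as printed, but hold once the term $\delta/(2\sqrt\alpha)$ is added, and no smaller multiple of this term will do.

The underlying idea comes from regularization by projection \cite{Natterer}. In the dual least-squares (or least error) method, exact data produce an orthogonal projection of the exact solution; see \cite[Section 3.3]{EHN} and \cite{GHK}. Projection combined with further regularization was analyzed by Plato and Vainikko \cite{PV}, and Hanke \cite{Hanke} interpreted hybrid Lanczos methods as projection methods. For RSVD, Boutsidis and Magdon-Ismail \cite{BM} studied $\tilde A_k^\dag b$, and Xiang and Zou \cite{XZ} studied Tikhonov regularization with $\tilde A_k$ in place of $A$. Both works measure the error against the classical regularized solution. The projection technique is therefore not new. Our contribution is to reduce the schemes of \cite{IJ} to it, and to derive the sharper and corrected bounds that follow.

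Sections \ref{sec:prelim} and \ref{sec:reg} fix the notation and define the schemes, and Section \ref{sec:error} contains the proofs. As in the analysis of \cite{IJ}, we work with the RSVD that projects the columns of $A$. The appendix covers the transposed variant as well. We write $\|\cdot\|$ for the Euclidean and spectral norms, $(\cdot,\cdot)$ for the inner product, $^*$ for the transpose, and $\mathcal{R}$ and $\mathcal{N}$ for range and kernel.

\section{Preliminaries}\label{sec:prelim}

\subsection{SVD and pseudoinverse}
The following facts about a matrix $S$ can be read off its SVD. We have
\begin{equation*}
  S^\dag=S^*(SS^*)^\dag=(S^*S)^\dag S^*,\qquad \mathcal{R}((SS^*)^\dag)=\mathcal{R}(S),
\end{equation*}
and $I-S^\dag S$ is the orthogonal projection onto $\mathcal{R}(S^*)^\perp$. For $\alpha>0$, the matrices $S^*(SS^*+\alpha I)^{-1}$ and $(S^*S+\alpha I)^{-1}S^*$ coincide, and their norm is at most $\max_{s\geq0}s/(s^2+\alpha)=1/(2\sqrt\alpha)$.

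The only other tool is Weyl's inequality \cite[Corollary 7.3.8]{HJ}: for matrices $C,D$ of equal size, $|\sigma_i(C)-\sigma_i(D)|\leq\|C-D\|$ for every $i$.

\subsection{Randomized SVD}
RSVD (see \cite{HMT} and \cite[Algorithm 1]{IJ}) draws a Gaussian matrix $\Omega\in\mathbb{R}^{m\times(k+p)}$ and computes an orthonormal basis $Q$ for the columns of $(AA^*)^qA\Omega$, where $p,q\geq0$ are integers. If $W_k\tilde\Sigma_k\tilde V_k^*$ is the rank-$k$ truncated SVD of $Q^*A$, it returns
\begin{equation*}
  \tilde A_k=\tilde U_k\tilde\Sigma_k\tilde V_k^*,\qquad \tilde U_k=QW_k=[\tilde u_1\ \cdots\ \tilde u_k],\qquad \tilde\Sigma_k=\operatorname{diag}(\tilde\sigma_1,\ldots,\tilde\sigma_k).
\end{equation*}
From now on we abbreviate
\begin{equation*}
  S=\tilde A_k,\qquad E=A-S,\qquad P=\tilde U_k\tilde U_k^*.
\end{equation*}
Since $\tilde U_k^*A=W_k^*Q^*A=\tilde\Sigma_k\tilde V_k^*$, we have $S=PA$ and $E=(I-P)A$. Hence $\varepsilon=\|E\|\leq\sigma_1$, and
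\begin{equation}\label{eqn:orth}
  S^*E=0,\qquad E^*S=0.
\end{equation}
Nothing else about the algorithm is used, so the bounds below hold for every realization of $\Omega$.

\section{Regularized inversion with RSVD}\label{sec:reg}

Let $\alpha>0$ and $K=(SS^*+\alpha I)^{-1}$. The truncated and Tikhonov solutions of \cite[(3.3) and (3.6)]{IJ} are
\begin{equation}\label{eqn:schemes}
  \tilde x_k=A^*(SS^*)^\dag b,\qquad \tilde x_\alpha=A^*Kb,\qquad
  \bar x_\alpha=A^*\sum_{i=1}^k\frac{(\tilde u_i,b)}{\tilde\sigma_i^2+\alpha}\tilde u_i=A^*PKb.
\end{equation}
The last two are identified in \cite{IJ}. They differ by $\alpha^{-1}A^*(I-P)b$, so we treat both.

For a penalty $\|Lx\|^2$ with $\mathcal{N}(L)=\{0\}$, let $B=AL^\dag$, and let $\tilde B_k$ be its RSVD approximation. The general Tikhonov solution \cite[(3.10)]{IJ} is
\begin{equation*}
  \tilde x_{\alpha,L}=L^\dag B^*(\tilde B_k\tilde B_k^*+\alpha I)^{-1}b.
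\end{equation*}

\section{Error analysis}\label{sec:error}

\subsection{Truncated RSVD}

We begin with the main estimate.

\begin{theorem}\label{thm:trsvd}
Assume \eqref{eqn:source} and $\varepsilon\leq\sigma_k/2$. Then
\begin{equation*}
  \|\tilde x_k-x^\dag\|\leq\frac{2\delta}{\sigma_k}+\varepsilon\|w\|
  \leq\frac{2\delta}{\sigma_k}+\|A_k-\tilde A_k\|\|w\|+\sigma_{k+1}\|w\|.
\end{equation*}
In particular, \eqref{eqn:IJ} holds.
\end{theorem}
\begin{proof}
By \eqref{eqn:orth}, $E^*(SS^*)^\dag=0$ and $S^\dag E=0$. Since $A=S+E$, these give $\tilde x_k=S^\dag b$ and $S^\dag A=S^\dag S$. The orthogonal projection $N=I-S^\dag S$ satisfies $NS^*=0$, and $x^\dag=S^*w+E^*w$. Therefore
\begin{equation}\label{eqn:key}
  \tilde x_k-x^\dag=S^\dag e-Nx^\dag=S^\dag e-NE^*w.
\end{equation}
Weyl's inequality gives $\tilde\sigma_k\geq\sigma_k-\varepsilon\geq\sigma_k/2$, so $\|S^\dag\|\leq2/\sigma_k$. Finally,
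\begin{equation*}
  \|NE^*\|\leq\varepsilon\leq\|A_k-\tilde A_k\|+\|A-A_k\|=\|A_k-\tilde A_k\|+\sigma_{k+1}.\qedhere
\end{equation*}
\end{proof}

\begin{remark}
The two terms in \eqref{eqn:key} are orthogonal. Thus, assuming only \eqref{eqn:source} and $\tilde\sigma_k>0$,
\begin{equation*}
  \|\tilde x_k-x^\dag\|^2\leq\tilde\sigma_k^{-2}\delta^2+\varepsilon^2\|w\|^2.
\end{equation*}
Equality holds for $\tilde A_k=A_k$, $e=\delta u_k$ and $w=u_{k+1}$, where $u_i$ are the left singular vectors of $A$.
\end{remark}

\begin{remark}
Theorem \ref{thm:trsvd} also closes a gap. The argument in \cite{IJ} uses the identity $C^\dag-D^\dag=C^\dag(D-C)D^\dag$ for positive semidefinite $C,D$, taken from the proof of Lemma 2.2 there. It fails for any two distinct orthogonal projections, for which the right-hand side is zero.

The same identity underlies \cite[Theorem 4.2]{IJ}, which bounds $\|\tilde x_k-x_k\|$, with $x_k=A_k^\dag b$, by a multiple of $\|x_k\|$ independent of $b$. No such bound holds when $\mathcal{R}(S)\not\subset\mathcal{R}(A_k)$, since some $b$ then has $x_k=0\neq\tilde x_k$. A term in the residual $r=b-Ax_k$ is needed, as in \cite{Hansen}. Applying the first equality of \eqref{eqn:key} to $b=Ax_k+r$, and using $A_k^*r=0$ and $x_k=A_k^*(A_k^*)^\dag x_k$, we get
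\begin{equation*}
  \tilde x_k-x_k=(S^*S)^\dag(S-A_k)^*r+N(S-A_k)^*(A_k^*)^\dag x_k.
\end{equation*}
For $\varepsilon\leq\sigma_k/2$, this gives $\|\tilde x_k-x_k\|\leq\|A_k-\tilde A_k\|(4\sigma_k^{-2}\|r\|+\sigma_k^{-1}\|x_k\|)$.
\end{remark}

\subsection{Tikhonov regularization}

We repeat the computation with $S^*K$ in place of $S^\dag$. Put
\begin{equation*}
  \rho=\Big(\frac{1}{4\alpha}+\frac{\varepsilon^2}{\alpha^2}\Big)^{1/2}.
\end{equation*}

\begin{theorem}\label{thm:tikh}
Assume \eqref{eqn:source}. Then both $x=\tilde x_\alpha$ and $x=\bar x_\alpha$ satisfy
\begin{equation}\label{eqn:tikh}
  \|x-x^\dag\|\leq\rho(\delta+\alpha\|w\|)+\alpha^{-1}\sigma_1\varepsilon^2\|w\|.
\end{equation}
For $\bar x_\alpha$, the last term can be omitted.
\end{theorem}
\begin{proof}
Let $R=S^*K=(S^*S+\alpha I)^{-1}S^*$ and $N=I-RS=\alpha(S^*S+\alpha I)^{-1}$. Then $\|N\|\leq1$ and $NS^*=\alpha R$. By \eqref{eqn:orth}, $RE=0$ and $E^*K=\alpha^{-1}E^*$. We have $\bar x_\alpha=Rb$ and $\tilde x_\alpha=Rb+\alpha^{-1}E^*b$, so, as in \eqref{eqn:key},
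\begin{align*}
  \bar x_\alpha-x^\dag&=Re-Nx^\dag=Re-\alpha(R+\alpha^{-1}NE^*)w,\\
  \tilde x_\alpha-x^\dag&=(R+\alpha^{-1}E^*)e-\alpha(R+\alpha^{-1}NE^*)w+\alpha^{-1}E^*Ex^\dag.
\end{align*}
For each $C\in\{0,I,N\}$, the relation $RE=0$ gives
\begin{equation*}
  \|R+\alpha^{-1}CE^*\|^2=\|RR^*+\alpha^{-2}CE^*EC^*\|\leq\rho^2.
\end{equation*}
Together with $\|x^\dag\|\leq\sigma_1\|w\|$, this proves both claims.
\end{proof}

The next statement is \cite[Theorem 4.3]{IJ} with the first term on the right added.

\begin{corollary}\label{cor:tikh}
Assume \eqref{eqn:source}. Then both $x=\tilde x_\alpha$ and $x=\bar x_\alpha$ satisfy
\begin{equation}\label{eqn:IJ-tikh}
  \|x-x^\dag\|\leq\frac{\delta}{2\sqrt\alpha}
  +\alpha^{-\frac32}\sigma_1\varepsilon\big(\delta+(2\alpha^{-1}\sigma_1\varepsilon+1)\alpha\|w\|\big)+\frac{\sqrt\alpha}{2}\|w\|.
\end{equation}
\end{corollary}
\begin{proof}
With $\theta=\frac{1}{2\sqrt\alpha}+\alpha^{-3/2}\sigma_1\varepsilon$, the right-hand side equals
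$\theta(\delta+\alpha\|w\|)+2\alpha^{-3/2}\sigma_1^2\varepsilon^2\|w\|$.
Since $\varepsilon\leq\sigma_1$, we have $\rho^2\leq\theta^2$. Thus \eqref{eqn:tikh} implies the claim when $\sqrt\alpha\leq2\sigma_1$.

When $\sqrt\alpha>2\sigma_1$, write $x=A^*Hb$, where $H\in\{K,PK\}$ is positive semidefinite with $\|H\|\leq\alpha^{-1}$. Then $\|I-A^*HA\|\leq1$, and
\begin{equation*}
  \|x-x^\dag\|=\|A^*He-(I-A^*HA)x^\dag\|\leq\alpha^{-1}\sigma_1(\delta+\alpha\|w\|)\leq\theta(\delta+\alpha\|w\|).\qedhere
\end{equation*}
\end{proof}

\begin{remark}
The added term is necessary, and its constant is optimal. Let $A$ have rank $k$, so that $\varepsilon=0$ almost surely, and take $w=0$, $e=\delta u_1$ and $\alpha=\sigma_1^2$. The error is exactly $\delta/(2\sqrt\alpha)$, while every other term on the right of \eqref{eqn:IJ-tikh} vanishes. In \cite{IJ}, the term is lost when a bound for $\tilde I-I$ is applied to $\tilde I=(AA^*+\alpha I)K$. With $L=I$, the same example applies to \cite[Theorem 4.4]{IJ}.
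\end{remark}

\begin{remark}
For $\alpha$ proportional to $\delta$, Theorem \ref{thm:tikh} gives the rate $O(\delta^{1/2})$ if $\varepsilon=O(\delta^{3/4})$ for $\tilde x_\alpha$, and if $\varepsilon=O(\delta^{1/2})$ for $\bar x_\alpha$. The bound \eqref{eqn:IJ-tikh} needs $\varepsilon=O(\delta)$ for this rate.
\end{remark}

\subsection{General Tikhonov regularization}

The usual change of variable $y=Lx$ gives \cite[Theorem 4.4]{IJ}, with the same correction.

\begin{theorem}\label{thm:gtikh}
Assume $x^\dag=L^\dag L^{\dag*}A^*w$. Then $\|L(\tilde x_{\alpha,L}-x^\dag)\|$ is bounded by the right-hand sides of \eqref{eqn:tikh} and \eqref{eqn:IJ-tikh}, with $\sigma_1$ replaced by $\|B\|$ and $\varepsilon$ by $\|B-\tilde B_k\|$.
\end{theorem}
\begin{proof}
We have $x^\dag=L^\dag B^*w$, and $LL^\dag B^*=B^*$ because $\mathcal{R}(B^*)\subset\mathcal{R}(L^{\dag*})=\mathcal{R}(L)$. Hence
\begin{equation*}
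  Lx^\dag=B^*w,\qquad b=B(Lx^\dag)+e,\qquad L\tilde x_{\alpha,L}=B^*(\tilde B_k\tilde B_k^*+\alpha I)^{-1}b.
\end{equation*}
Apply Theorem \ref{thm:tikh} and Corollary \ref{cor:tikh} to the matrix $B$ and the exact solution $Lx^\dag$.
\end{proof}

\section{Conclusion}

The orthogonality \eqref{eqn:orth} turns the error of truncated RSVD into the explicit expression \eqref{eqn:key}. The estimate of Ito and Jin follows by taking norms, and the factor $\sigma_1/\sigma_k$ never arises. The regularized form of the same identity gives the corrected estimates for both Tikhonov schemes.

\appendix
\section{The transposed algorithm}

For $n<m$, \cite[Algorithm 2]{IJ} applies RSVD to $A^*$. Its output $S=\tilde U_k\tilde\Sigma_k\tilde V_k^*$ equals $A\tilde V_k\tilde V_k^*$. The relation $S=PA$, used above and in the proofs of \cite{IJ}, may then fail. We still have $PS=S$ and $\varepsilon\leq\sigma_1$, and \eqref{eqn:orth} is replaced by
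\begin{equation}\label{eqn:orth2}
  SE^*=0,\qquad AA^*=SS^*+EE^*.
\end{equation}
The estimates extend to this case, with the solutions again defined by \eqref{eqn:schemes}.

\begin{prop}
Let $S$ be given by the transposed algorithm, and assume \eqref{eqn:source}.
\begin{itemize}
\item[\rm(i)] If $\varepsilon\leq\sigma_k/2$, then $\|\tilde x_k-x^\dag\|\leq\frac{4\delta}{3\sigma_k}+\varepsilon\|w\|$. In particular, \eqref{eqn:IJ} holds.
\item[\rm(ii)] Both $\tilde x_\alpha$ and $\bar x_\alpha$ satisfy \eqref{eqn:tikh}. Hence Corollary \ref{cor:tikh} and Theorem \ref{thm:gtikh} hold with the same proofs.
\end{itemize}
\end{prop}
\begin{proof}
(i) By \eqref{eqn:orth2} and Weyl's inequality, $\tilde\sigma_k^2\geq\sigma_k^2-\varepsilon^2\geq\frac34\sigma_k^2\geq3\varepsilon^2$. Thus $F=S^\dag E$ satisfies $\|F\|^2\leq\frac13$. Since $\mathcal{R}(F^*)\subset\mathcal{R}(E^*)\perp\mathcal{R}(S^*)$, we have
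\begin{equation*}
  \|(I+F^*)z\|^2\leq\tfrac43\|z\|^2\qquad\text{for all } z\in\mathcal{R}(S^*).
\end{equation*}
Therefore $T=A^*(SS^*)^\dag=(I+F^*)S^\dag$ satisfies $\|Te\|\leq4\delta/(3\sigma_k)$.

It remains to bound $TAx^\dag-x^\dag$. Put
\begin{equation*}
  y_1=E^*Pw,\qquad y_2=E^*(I-P)w=A^*(I-P)w,\qquad z=F(y_1+y_2)\in\mathcal{R}(S^*).
\end{equation*}
From $TSS^*=A^*P$ and \eqref{eqn:orth2}, we get $TAx^\dag-x^\dag=(I+F^*)z-y_2$. As $z\perp y_2$ and $Fy_2=z-Fy_1$,
\begin{align*}
  \|TAx^\dag-x^\dag\|^2&\leq\tfrac43\|z\|^2-2(z,Fy_2)+\|y_2\|^2
  =-\tfrac23\|z\|^2+2(z,Fy_1)+\|y_2\|^2\\
  &\leq\tfrac32\|Fy_1\|^2+\|y_2\|^2\leq\|y_1\|^2+\|y_2\|^2\leq\varepsilon^2\|w\|^2.
\end{align*}

(ii) The matrices $P$ and $K$ commute, so the two solutions are $x=A^*KJb$ with $J\in\{I,P\}$. Using $JS=S$, \eqref{eqn:orth2} and $x^\dag=A^*K(SS^*+\alpha I)w$, we obtain
\begin{equation*}
  x-x^\dag=A^*K(Je-\alpha w)+A^*KJEE^*w.
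\end{equation*}
For the first term, use $\|A^*K\|^2=\|KSS^*K+KEE^*K\|\leq\rho^2$. For the second, use $\|A^*K\|\leq\alpha^{-1}\sigma_1$. This gives \eqref{eqn:tikh}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BM} C.~Boutsidis and M.~Magdon-Ismail, \emph{Faster SVD-truncated regularized least-squares}, arXiv:1401.0417, 2014.

\bibitem{EHN} H.~W. Engl, M.~Hanke, and A.~Neubauer, \emph{Regularization of Inverse Problems}, Kluwer, Dordrecht, 1996.

\bibitem{GHK} A.~Ganina, U.~H\"amarik, and U.~Kangro, \emph{On the self-regularization of ill-posed problems by the least error projection method}, Math. Model. Anal., 19 (2014), pp.~299--308.

\bibitem{HMT} N.~Halko, P.-G. Martinsson, and J.~A. Tropp, \emph{Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions}, SIAM Rev., 53 (2011), pp.~217--288.

\bibitem{Hanke} M.~Hanke, \emph{On Lanczos based methods for the regularization of discrete ill-posed problems}, BIT, 41 (2001), pp.~1008--1018.

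\bibitem{Hansen} P.~C. Hansen, \emph{The truncated SVD as a method for regularization}, BIT, 27 (1987), pp.~534--553.

\bibitem{HJ} R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}, Cambridge University Press, Cambridge, 1985.

\bibitem{IJ} K.~Ito and B.~Jin, \emph{Regularized linear inversion with randomized singular value decomposition}, arXiv:1909.01947, 2019. Numbered references are to this version.

\bibitem{Natterer} F.~Natterer, \emph{Regularisierung schlecht gestellter Probleme durch Projektionsverfahren}, Numer. Math., 28 (1977), pp.~329--341.

\bibitem{PV} R.~Plato and G.~Vainikko, \emph{On the regularization of projection methods for solving ill-posed problems}, Numer. Math., 57 (1990), pp.~63--79.

\bibitem{XZ} H.~Xiang and J.~Zou, \emph{Regularization with randomized SVD for large-scale discrete inverse problems}, Inverse Problems, 29 (2013), 085008.

\end{thebibliography}
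\end{document}
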